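# Sparse recovery via Orthogonal Least-Squares from noisy measurements with only two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a $k$-sparse vector in $\mathbb R^m$ by Orthogonal Least-Squares (OLS) under bounded noise. Hashemi and Vikalo showed that $O(k\log m)$ Gaussian or Bernoulli measurements suffice. We prove that, as $k$ and $m/k$ grow, $(2+o(1))k\log(m/k)$ measurements suffice for exact support recovery under every centered entry distribution of unit variance. Only the $k$ columns on the support need to be random. The others are arbitrary, provided they are independent of those $k$. The algorithm stops after $k+o(k)$ iterations, and one deletion pass removes the surplus indices. The constant 2 is optimal for this conclusion, and the surplus iterations cannot be avoided. For recovery in exactly $k$ iterations, we show that $O(k^2+k^{2/(p-2)}\log m)$ measurements suffice under a $p$th moment, $2<p\le4$.

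**Index terms:** compressed sensing, orthogonal least-squares, heavy-tailed measurements, support recovery, sharp threshold

## 1. Introduction

Sparse regression and compressed sensing both seek a vector $\beta\in\mathbb R^m$ with $k$ nonzero entries from observations
$$y=H\beta+\eta,\qquad H\in\mathbb R^{n\times m},\quad \|\eta\|\le\epsilon. \tag{1}$$
OLS [2] builds the support one index at a time, always adding the column that reduces the residual most. Hashemi and Vikalo [1, Theorem 4.1] treat Gaussian and Bernoulli matrices with independent noise. Their guarantee is recovery in $k$ iterations from $O(k\log m)$ measurements, provided the smallest nonzero magnitude $\beta_{\min}$ exceeds $\epsilon$ by a fixed factor. Further guarantees for OLS with Gaussian matrices appear in [3, 4].

More is known for Orthogonal Matching Pursuit (OMP). Fletcher and Rangan [6] sharpened the bound of Tropp and Gilbert [5] to $(2+o(1))k\log(m-k)$ for Gaussian matrices. Joseph [7] treated sub-Gaussian designs, and Wen, Zhang and Yu [8] gave signal-dependent bounds. With $O(k)$ iterations, restricted isometry arguments give the order $k\log(m/k)$ [9, 10]. Sahoo and Makur [11] studied OMP with $(1+\delta)k$ iterations at this order for Gaussian and Bernoulli matrices.

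These results rely on light tails. With only a fixed number of moments, basis pursuit can need polynomially many measurements even when $k=1$ [12], and normalizing the columns does not restore uniform recovery [13]. Designs with arbitrary columns off the support were considered for the Lasso by Buhai [14], under a random rotation assumption.

We show that OLS needs only a finite variance. Under the noise condition of [1], it recovers the support of any fixed signal within $(1+\delta)k$ iterations once
$$n\ge(2\kappa(\beta)+\delta k)\log(m/k)+C(k+\log m),$$
where $\kappa(\beta)\le k$ measures how flat the signal is. The worst-case leading term $2k\log(m/k)$ is the one basis pursuit attains with Gaussian matrices [15]. We prove that the constant 2 is optimal. We also prove that the $k$-iteration statement of [1] is false for some finite-variance distributions, so some surplus is necessary.

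Section 2 collects notation and three lemmas. Section 3 gives deterministic recovery conditions. Section 4 proves the guarantees for random matrices and their converses, and Section 5 concludes.

## 2. Preliminaries and Notation

The columns of $H$ are $a_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $T$, $H_T$ is the corresponding submatrix, $P_T$ projects onto its range, and $P_T^\perp=I-P_T$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. Indices in $S=\operatorname{supp}\beta$ are *true* and the others are *false*. Put
$$\kappa(\beta)=\sup_{x>0}\ x^{-2}\sum_{j:\,|\beta_j|\le x}\beta_j^2\ \in[1,k].$$
This equals $k$ when all nonzero magnitudes agree. A closely related signal-to-interference ratio appears in [16].

OLS starts from $T_0=\emptyset$. At step $i=0,1,\dots$ it forms $r_i=P_{T_i}^\perp y$ and adds an index $j\notin T_i$ maximizing the score $|a_j^\top r_i|/\|P_{T_i}^\perp a_j\|$. We set $0/0=0$ and break ties arbitrarily. The largest score $\theta_i$ satisfies
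$$\theta_i^2=\|r_i\|^2-\|r_{i+1}\|^2,\qquad |a_j^\top r_i|\le\theta_i\|a_j\|\quad\text{for all }j. \tag{2}$$
The algorithm stops as soon as $\|r_i\|\le\epsilon$. From its final set $T$ we report
$$\hat S=\{j\in T:\ \|P^\perp_{T\setminus\{j\}}y\|>\epsilon\}.$$

**Assumption A.** The entries of $H_S$ are independent copies of $\xi/\sqrt n$, where $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The false columns and $\eta$ are jointly independent of $H_S$.

In the sufficiency proofs we condition on the false columns and $\eta$, so they are deterministic. Constants may depend on the law of $\xi$.

**Lemma 2.1.** *For each $s\in(0,1)$ there is $c=c(s)>0$ with the following property. Let $X$ be an $n\times d$ matrix of independent copies of $\xi$, and let $W$ be a fixed subspace, with $d\le cn$ and $\dim W\le cn$. Then $\sigma_{\min}^2(P_W^\perp X)\ge(1-s)n$ with probability at least $1-e^{-cn}$.*

*Proof.* Let $s'=s/4$. Choose $b$ with $\Pr\{|\xi|>b\}\le s'/2$ and $\operatorname{Var}(\xi\mid|\xi|\le b)\ge1-s'$. Condition on the positions and values of the entries exceeding $b$ in modulus. By Hoeffding's inequality, each column has at most $s'n$ such entries, except with probability $de^{-c_1n}$.

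Write $X=X_0+Y$, where $X_0$ is the conditional mean. Conditionally, $Y$ has independent centered entries bounded by $2b$, and $\mathbb EY^\top Y\succeq(1-s')^2nI$. Let $W'=W+\operatorname{range}X_0$, which has dimension at most $2cn$. Bernstein's and Hoeffding's inequalities, applied on $1/4$-nets of the unit spheres of $\mathbb R^d$ and $W'$, give
$$\|Y^\top Y-\mathbb EY^\top Y\|\le s'n,\qquad\|P_{W'}Y\|^2\le s'n,$$
except with probability $4\cdot9^{3cn}e^{-c_2n}$. Here $c_1,c_2>0$ depend only on $b$ and $s$. For every unit vector $v$ we then have $\|P_W^\perp Xv\|^2\ge\|P_{W'}^\perp Yv\|^2\ge(1-4s')n$. Take $c$ small. ∎

**Lemma 2.2.** *Let $X$ be $n\times k$ with i.i.d. centered entries of variance $\sigma^2$, and let $e$ be an independent vector of random signs. For every set $\mathcal B$ of unit vectors,*
$$\mathbb E\sup_{b\in\mathcal B}\|X^\top b\|_1\le\sigma k+2\,\mathbb E\sup_{b\in\mathcal B}b^\top Xe.$$
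*In particular, $\mathbb E\|X\|_{\infty\to2}\le3\sigma\sqrt{nk}$ when $k\le n$.*

*Proof.* Each of the $k$ independent terms of $\|X^\top b\|_1$ has mean at most $\sigma$. Center them, symmetrize, and remove the absolute values by the contraction principle [17, Section 4.2]. For the last claim, take the whole sphere and use $\mathbb E\|Xe\|\le\sigma\sqrt{nk}$. ∎

We also use the Grothendieck–Pietsch factorization [18]: every real matrix $M$ satisfies $M^\top M\preceq\Delta$ for some diagonal $\Delta$ with $\operatorname{tr}\Delta\le\frac\pi2\|M\|_{\infty\to2}^2$. Its use for matrices with two moments follows Rebrova and Vershynin [19].

**Lemma 2.3.** *Under Assumption A, let $k\to\infty$ and $n/k\to\infty$.*

*(a) There are random $\Lambda_j\ge1$, $j\in S$, with $\sum_j\Lambda_j=k+o_P(k)$, such that $\|Hv\|^2\le\sum_j\Lambda_jv_j^2$ for all $v$ supported on $S$.*

*(b) There are vectors $g_A\sim\mathcal N(0,\sigma_A^2I/n)$, $A\subseteq S$, with deterministic $\sigma_A\le\|\beta_A\|$, such that*
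$$\max_{A\ne\emptyset}\ \|H\beta_A-g_A\|/\|\beta_A\|_\infty=o_P(\sqrt k).$$
*Each $g_A$ depends only on $H_A$ and on its own independent auxiliary randomness.*

*Proof.* Let $\xi'$ be $\xi\mathbf 1\{|\xi|\le b\}$ minus its mean, and let $\xi''=\xi-\xi'$. Split $H_S=H'+H''$ accordingly. The standard deviation $\sigma(b)$ of $\xi''$ tends to zero as $b\to\infty$. Lemma 2.2 gives
$$\mathbb E\|H''\|_{\infty\to2}\le3\sigma(b)\sqrt k. \tag{3}$$

(a) For fixed $b$, the net argument above gives $\|H'\|\le1+o_P(1)$. Factorizing $H''$ yields, for any $s>0$,
$$H_S^\top H_S\preceq(1+s)\max(1,\|H'\|^2)I+(1+1/s)\Delta.$$
Take the admissible $\Lambda_j$ of least sum and apply Markov's inequality to (3). Let $k\to\infty$, then $b\to\infty$, then $s\to0$.

(b) Put $g_\emptyset=0$. For nonempty $A$, scale so that $\|\beta_A\|_\infty=1$, and fix $b$. The coordinates of $\sqrt{n/k}\,H'\beta_A$ are independent copies of $Z=k^{-1/2}\sum_{j\in A}\beta_j\xi'_j$.

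The quadratic Wasserstein distance from $Z$ to $\mathcal N(0,\operatorname{Var}Z)$ tends to zero uniformly in $A$ and $\beta$. Indeed, along any sequence of choices with convergent variances, Lindeberg's theorem gives convergence in law, and the second moments converge too.

Couple each coordinate optimally with such a Gaussian, independently across rows, and rescale to define $g_A$. Before rescaling, the coordinate differences have second moment $o(1)$ and sub-Gaussian norm bounded in terms of $b$. Bernstein's inequality therefore gives, for fixed $s>0$ and large $k$,
$$\Pr\{\|H'\beta_A-g_A\|>s\sqrt k\}\le e^{-c(b,s)n}.$$
This survives a union bound over the $2^k$ sets. By (3), $\|H''\beta_A\|\le s\sqrt k$ for all $A$, except with probability $3\sigma(b)/s$. Choose $b$ with $\sigma(b)\le s^2$, and let $s\to0$ slowly enough. ∎

## 3. Recovery Conditions for OLS

We begin with a noisy version of Tropp's cumulative coherence argument [20].

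**Proposition 1.** *Let the columns have unit norm, and let $\beta_{\min}\ge(1+t)\epsilon$ with $0<t\le1$. Put $\mu=t/8$. Suppose that $\sum_{j\in S\setminus\{j'\}}|a_{j'}^\top a_j|\le\mu$ for every index $j'$, and that $|a_j^\top\eta|\le\mu\epsilon$ for $j\in S$. Then OLS stops after exactly $k$ iterations, and $T_k=\hat S=S$.*

*Proof.* For $T\subsetneq S$, write $r=P_T^\perp y=Hv+\eta$, where $v$ is supported on $S$ and equals $\beta$ on $S\setminus T$. Then $V=\|v\|_\infty$ is positive and $\epsilon\le(1-4\mu)V$.

An index $j$ attaining $V$ has $|a_j^\top r|\ge(1-2\mu)V$. Hence $j\notin T$, its score is at least $(1-2\mu)V$, and $\|r\|>\epsilon$.

For a false column $a$, Gershgorin's theorem gives $\|P_Ta\|^2\le\mu^2/(1-\mu)\le\mu$. Its score is therefore at most $(\mu V+\epsilon)/(1-\mu)<(1-2\mu)V$. Finally, $\|P_S^\perp y\|\le\epsilon$. ∎

The next theorem permits false selections. As in [21, 9], it counts iterations through the decrease of the residual. It charges each column separately, so a few long columns do little harm. Define
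$$h(x)=(\sqrt x+\sqrt{x-1})^2,\qquad x\ge1.$$
This function is concave, $h(1)=1$, and $h(x)\le4x$.

**Theorem 3.1.** *Consider the steps $i_0\le i<i_1$, and suppose their smallest score $\vartheta=\min\theta_i$ is positive. Let $B$ be an index set disjoint from $T_{i_0}$. Suppose numbers $0<\lambda_j<\Lambda_j$, $j\in B$, satisfy*
$$\|Hv\|^2\le\sum_{j\in B}\Lambda_jv_j^2\quad\text{if }\operatorname{supp}v\subseteq B,$$
$$\|Hv\|^2\ge\sum_{j\in B}\lambda_jv_j^2\quad\text{if }\operatorname{supp}v\subseteq T_{i_1}\cup B.$$
*Then, with $\zeta=(P_{T_{i_1}\cup B}-P_{T_{i_0}\cup B})y$,*
$$i_1-i_0\le\sum_{j\in B}h(\Lambda_j/\lambda_j)+\|\zeta\|^2/\vartheta^2.$$

*Proof.* Write $y=Hw+\zeta+r_*$, where $w$ is supported on $T_{i_0}\cup B$ and $r_*=P^\perp_{T_{i_1}\cup B}y$. Fix a step $i$ in the range. Put $B'=B\setminus T_i$ and
$$\rho=r_i-r_*=P_{T_i}^\perp(Hw_{B'}+\zeta).$$
Since $\zeta$ is orthogonal to the columns in $B$, every $z$ supported on $B'$ satisfies
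$$\|\rho-P_{T_i}^\perp Hz\|^2\le\|H(w_{B'}-z)\|^2+\|\zeta\|^2.$$
Expand the left side, noting that $\rho^\top P_{T_i}^\perp Hz=r_i^\top Hz$. By (2) and the two hypotheses, for every $x\ge\theta_i$,
$$\|\rho\|^2\le\|\zeta\|^2+\sum_{j\in B'}\Big[\Lambda_j(w_j-z_j)^2+2x\sqrt{\Lambda_j}\,|z_j|-\lambda_jz_j^2\Big].$$
Set $d_j=\sqrt{\Lambda_j}|w_j|$ and $\nu_j=\sqrt{1-\lambda_j/\Lambda_j}$. Choose
$$z_j=\operatorname{sign}(w_j)\,(d_j-x)_+\big/\big(\nu_j^2\sqrt{\Lambda_j}\big).$$
The $j$th bracket becomes $d_j^2-(d_j-x)_+^2/\nu_j^2$. Let $\phi_j(x)$ be the positive part of this expression, defined for all $j\in B$.

By (2), $\|\rho\|^2\ge\theta_i^2+\dots+\theta_{i_1-1}^2$. Taking $i$ to be the first step in the range with $\theta_i\le x$, if there is one, we obtain
$$\sum_{i_0\le i<i_1}\theta_i^2\,\mathbf 1\{\theta_i\le x\}\le\|\zeta\|^2+\sum_{j\in B}\phi_j(x).$$
Multiply by $2x^{-3}$ and integrate over $x\ge\vartheta$. The left side gives $i_1-i_0$, and the first term on the right gives $\|\zeta\|^2/\vartheta^2$.

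If $d_j=0$, then $\phi_j=0$. Otherwise, integration by parts gives, with $\nu=\nu_j$,
$$\int_0^\infty\frac{2\phi_j(x)}{x^3}\,dx=\frac2{\nu^2}\int_0^\nu\frac{s\,ds}{(1-s)^2}=\sum_{l\ge0}\frac{2(l+1)}{l+2}\nu^l\le\frac{1+\nu}{1-\nu}=h(\Lambda_j/\lambda_j).\qquad∎$$

## 4. Exploiting Randomness in the True Columns

The following is our main result.

**Theorem 4.1.** *Fix $\delta,t,\gamma\in(0,1)$. There is a constant $C$, depending only on these numbers and on the law of $\xi$, with the following property. Under Assumption A, suppose $\beta_{\min}\ge(1+t)\epsilon$ and*
$$n\ge\big(2\kappa(\beta)+\delta k\big)\log(m/k)+C(k+\log m). \tag{4}$$
*Then, with probability at least $1-\gamma$, OLS stops after at most $(1+\delta)k$ iterations and $\hat S=S$.*

*Proof.* If no $C$ works, there is a sequence of counterexamples with $C\to\infty$. Theorem 4.2 below, whose proof is independent of this one, excludes a subsequence with bounded $k$. It therefore suffices to show that the success probability tends to one when $k\to\infty$, $n/k\to\infty$, and
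$$n\ge(2\kappa+\delta k)\log(m/k),\qquad\kappa=\kappa(\beta).$$
We work on an event of probability tending to one on which Lemma 2.3 holds with deterministic $o(\cdot)$ bounds. In particular, $\sum_{j\in A}\Lambda_j\le|A|+o(k)$ for all $A\subseteq S$.

**Step 1: a lower bound allowing some false columns.** With $c(\cdot)$ from Lemma 2.1, put
$$u=\min(\delta/24,\,t/2),\qquad\lambda=1-u^2,\qquad c_0=\min(1,c(u^2)),$$
$$\alpha=\delta c_0/2,\qquad f=\lfloor\alpha k\rfloor,\qquad\mathcal E=\alpha k\log(m/k).$$
Then $\sqrt\lambda(1+t)>1$ and $\mathcal E\le c_0n/2$.

There are at most $(em/f)^f\le e^{\mathcal E+k}$ sets of at most $f$ false indices. Apply Lemma 2.1 to the span of each such set of columns together with $\eta$. With probability tending to one,
$$\|Hv+x\eta\|^2\ge\lambda\|v_S\|^2 \tag{5}$$
for every real $x$ and every $v$ with at most $f$ nonzero entries outside $S$.

Thus, for any $T$ with at most $f$ false indices, $\|P_T^\perp y\|\le\epsilon$ holds exactly when $S\subseteq T$. The theorem follows if OLS makes fewer than $f$ false selections.

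Suppose instead that it makes $f$ of them. Let $N\le k+f$ count the iterations up to and including the $f$th false selection. We derive a contradiction outside an event of vanishing probability.

**Step 2: the scores are large.** Fix $i<N$, and write $r=r_i$, $\theta=\theta_i$ and $U=S\setminus T_i$. The set $U$ is nonempty because OLS has not stopped. By (2),
$$\|r\|^2=r^\top(H\beta_U+\eta)\le\theta\sqrt{|U|+o(k)}\,\|\beta_U\|+\epsilon\|r\|.$$
Since $\|r\|\ge\sqrt\lambda\|\beta_U\|$ by (5),
$$\sqrt\lambda\|\beta_U\|-\epsilon\le\theta\sqrt{(|U|+o(k))/\lambda}.$$
Also $\|\beta_U\|\ge(1+t)\epsilon\sqrt{|U|}$. Hence, uniformly in $i$,
$$\theta>0,\qquad\epsilon=o(\sqrt k)\,\theta,\qquad\|\beta_U\|=O(\sqrt k)\,\theta. \tag{6}$$

We now sharpen the last bound. Let $L=\{j\in U:(1-u)|\beta_j|>\theta\}$ and $M=U\setminus L$. By (5), the quadratic form
$$Q(v,x)=\|P_{T_i}^\perp(Hv+x\eta)\|^2-\lambda\|v\|^2$$
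is nonnegative for $v$ supported on $U$. Expanding $Q(\beta_L+\beta_M/2,\,1/2)\ge0$ gives
$$\lambda\|\beta_L\|^2\le r^\top H\beta_L+\tfrac14Q(\beta_M,1).$$
Using (2), (6), the inequality $\sqrt{\Lambda_j}\le1+\sqrt{\Lambda_j-1}$ and Cauchy–Schwarz,
$$r^\top H\beta_L\le\theta\|\beta_L\|_1+o(k)\theta^2\le(1-u)\|\beta_L\|^2+o(k)\theta^2.$$
Using Lemma 2.3(a) and (6),
$$Q(\beta_M,1)\le\sum_{j\in M}(\Lambda_j-\lambda)\beta_j^2+o(k)\theta^2\le\frac{u^2k+o(k)}{(1-u)^2}\,\theta^2.$$
Since $\lambda-(1-u)=u(1-u)$, these bounds give $\|\beta_L\|^2\le(uk+o(k))\theta^2$. The definition of $\kappa$ gives $\|\beta_M\|^2\le\kappa\theta^2/(1-u)^2\le(\kappa+4uk)\theta^2$. For large $k$, therefore,
$$\|\beta_{S\setminus T_i}\|^2\le(\kappa+\delta k/4)\,\theta_i^2\le2k\theta_i^2\qquad(i<N). \tag{7}$$

**Step 3: counting iterations in short windows.** Choose a small $s\in(0,1)$ and put $J=\lceil1/c(s)\rceil$. Then choose a large integer $R$, and finally a large $K$, so that
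$$\omega:=h\big((1-s)^{-2}\big)-1+\frac{24J}R+\frac{16R^2}{sK^2}<\frac{\alpha\delta}6. \tag{8}$$
These constants stay fixed as $k\to\infty$.

Split the $N$ steps into $R$ nonempty windows $[i_{\ell-1},i_\ell)$ of length at most $3k/R$. Let $\vartheta_\ell$ be the smallest $\theta_i$ in window $\ell$. Collect the large coefficients left unselected at the end of some window:
$$D=\bigcup_{\ell=1}^R\{j\in S\setminus T_{i_\ell}:\ |\beta_j|>K\vartheta_\ell\}.$$
By (7), $|D|\le2Rk/K^2$.

Let $F_\ell$ be the false indices selected in window $\ell$, and let $A_\ell$ be the true indices outside $D$ selected there. Put $A_{R+1}=S\setminus(T_N\cup D)$.

Call any partition $(D,A_1,\dots,A_{R+1})$ of $S$, together with disjoint false sets $F_1,\dots,F_R$ of total size $f$, a *pattern*. The number of patterns is at most
$$(R+2)^kR^fe^{\mathcal E+k}=e^{\mathcal E+O(k)}. \tag{9}$$
We prove estimates for each fixed pattern and then take a union bound. This accounts for the dependence of the actual pattern on $H$.

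For a pattern, define
$$V_\ell=D\cup\bigcup_{\ell'\le\ell}(A_{\ell'}\cup F_{\ell'}),\qquad\Pi_\ell=P_{V_\ell}-P_{V_\ell\setminus F_\ell}.$$
Let $\mathcal F_\ell$ be the $\sigma$-field generated by $H_D$ and by the pairs $(H_{A_{\ell'}},g_{A_{\ell'}})$ with $\ell'\le\ell$.

Call window $\ell$ *bad* if $A_\ell\ne\emptyset$ and
$$\sigma_{\min}^2\big(P^\perp_{V_\ell\setminus A_\ell}H_{A_\ell}\big)<1-s.$$
For a fixed pattern, this projection is $\mathcal F_{\ell-1}$-measurable, while $H_{A_\ell}$ is independent of $\mathcal F_{\ell-1}$. By Lemma 2.1, the conditional probability that the window is bad is at most $e^{-c(s)n}$. So the probability of $J$ or more bad windows is at most $2^Re^{-n}$. By (9), with probability tending to one every pattern has fewer than $J$ bad windows.

Apply Theorem 3.1 to window $\ell$ of the actual run, with $B=A_\ell\cup(D\setminus T_{i_{\ell-1}})$. Then $T_{i_\ell}\cup B=V_\ell$ and $\zeta=\Pi_\ell y$. Take $\Lambda_j$ from Lemma 2.3, and
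$$\lambda_j=\begin{cases}(1-s)^2,&j\in A_\ell,\ \text{window not bad},\\ 1/2,&j\in A_\ell,\ \text{window bad},\\ s/2,&j\in D.\end{cases}$$
In a bad window these weights are valid by (5). In any other window, combine $\|Hv\|^2\ge(1-s)\|v_{A_\ell}\|^2$ and (5) with weights $1-s$ and $s$.

Summed over the windows, the three classes contribute the following to $\sum h(\Lambda_j/\lambda_j)$.

- The first has at most $N-f\le k$ distinct indices. By the tangent bound for the concave function $h$ at $(1-s)^{-2}$, it contributes at most $(N-f)\,h((1-s)^{-2})+o(k)$.
- The second has at most $3Jk/R$ indices. Since $h(x)\le4x$, it contributes at most $24Jk/R+o(k)$.
- The third contributes at most $(8R/s)(|D|+o(k))$.

The window lengths sum to $N$, so
$$f\le\omega k+o(k)+\sum_{\ell=1}^R\|\Pi_\ell y\|^2/\vartheta_\ell^2. \tag{10}$$

**Step 4: the energy captured by false columns.** The projection $\Pi_\ell$ annihilates the columns in $D,A_1,\dots,A_\ell$. Hence
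$$\Pi_\ell y=\Pi_\ell\Big(\eta+\sum_{\ell'>\ell}H\beta_{A_{\ell'}}\Big).$$
Put $G_\ell=\sum_{\ell'>\ell}g_{A_{\ell'}}$ and $\tau_\ell^2=\sum_{\ell'>\ell}\sigma^2_{A_{\ell'}}$, where $\ell'$ runs up to $R+1$.

For the actual pattern, the definition of $D$ gives $\|\beta_{A_{\ell'}}\|_\infty\le K\vartheta_\ell$ whenever $\ell'>\ell$. Lemma 2.3(b), (6) and (7) now yield
$$\|\Pi_\ell y-\Pi_\ell G_\ell\|=o(\sqrt k)\,\vartheta_\ell,\qquad\tau_\ell^2\le(\kappa+\delta k/4)\,\vartheta_\ell^2. \tag{11}$$

For a fixed pattern, let
$$Z=n\sum_{\ell:\,\tau_\ell>0}\|\Pi_\ell G_\ell\|^2/\tau_\ell^2.$$
We claim that $Z$ is stochastically dominated by $\chi_f^2$. The argument is the one behind the Bartlett decomposition.

The $\Pi_\ell$ have mutually orthogonal ranges. Each is $\mathcal F_\ell$-measurable and has rank at most $|F_\ell|$. Choose an $\mathcal F_\ell$-measurable orthonormal basis of its range. For $\ell<\ell'$, let $\psi_{\ell,\ell'}$ list the coordinates of $g_{A_{\ell'}}$ in this basis. Pad it to length $|F_\ell|$ with independent $\mathcal N(0,\sigma_{A_{\ell'}}^2/n)$ variables.

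The vector $g_{A_{\ell'}}$ is independent of $\mathcal F_{\ell'-1}$. So, given $\mathcal F_{\ell'-1}$ and the earlier padding, all entries of $(\psi_{\ell,\ell'})_{\ell<\ell'}$ are independent $\mathcal N(0,\sigma_{A_{\ell'}}^2/n)$. By induction on $\ell'$, all the $\psi_{\ell,\ell'}$ are independent. Since $\|\Pi_\ell G_\ell\|\le\|\sum_{\ell'>\ell}\psi_{\ell,\ell'}\|$, the claim follows.

We have $\Pr\{\chi_f^2>f+2\sqrt{fx}+2x\}\le e^{-x}$ [22]. Take $x$ to exceed the logarithm of (9) by $k$. With probability tending to one, every pattern then has $Z\le2\mathcal E+o(n)$. By (11) and the triangle inequality,
$$\sum_\ell\frac{\|\Pi_\ell y\|^2}{\vartheta_\ell^2}\le\Big(\kappa+\frac{\delta k}4\Big)\frac{2\mathcal E}n+o(k)\le\alpha k\,\frac{2\kappa+\delta k/2}{2\kappa+\delta k}+o(k)\le\Big(1-\frac\delta6\Big)\alpha k+o(k).$$
Substituting into (10) and dividing by $k$ gives $\alpha\delta/6\le\omega+o(1)$. This contradicts (8). ∎

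*Remark 1:* For $k=m^a$ with $0<a<1$, the leading term $2k\log(m/k)$ is smaller by the factor $1-a$ than the Gaussian OMP bound $2k\log(m-k)$ of [6], at the cost of $o(k)$ further iterations. Theorem 4.1 also holds for OMP with normalized columns. That rule satisfies (2), which is all that Steps 1–4 use, and the proof of Proposition 1 applies to it.

We next bound the number of measurements that rules out false selections altogether. Write $\rho^2=\xi_1^2+\dots+\xi_k^2$ for independent copies $\xi_j$ of $\xi$.

**Theorem 4.2.** *Fix $t,\gamma\in(0,1)$. There are $c,C>0$ with the following property. Under Assumption A, suppose $\beta_{\min}\ge(1+t)\epsilon$ and, for some $\tau>0$,*
$$\mathbb E\big[\rho^2\mathbf 1\{\rho>\tau\}\big]\le c,\qquad n\ge C(k^2+\tau^2\log2m).$$
*Then, with probability at least $1-\gamma$, OLS stops after exactly $k$ iterations and $T_k=\hat S=S$.*

*A suitable $\tau$ exists for every $k$. If $\mathbb E|\xi|^p<\infty$ with $2<p\le4$, one may take $\tau^2=O(k^{2/(p-2)})$.*

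*Proof.* Let $\mathcal B$ consist of the unit vectors along $\eta$ and along the false columns, with both signs, ignoring zero vectors. Then $|\mathcal B|\le2m$.

Apply Lemma 2.2 to $X=\sqrt nH_S$. Symmetrize once more, at the cost of a factor 2, so that every entry carries its own independent sign. Condition on $X$. Rows of norm at most $\tau$ produce, for each $b$, a Rademacher sum of variance at most $\tau^2$. The remaining rows contribute at most $\sqrt{nc}$ in expectation, by Cauchy–Schwarz. Hence
$$\mathbb E\max_{b\in\mathcal B}\|H_S^\top b\|_1\le\frac{k+4\tau\sqrt{2\log2m}}{\sqrt n}+4\sqrt c.$$

For $j\in S$, condition on $a_j\ne0$. The quantity $\|H_{S\setminus\{j\}}^\top a_j\|_1/\|a_j\|$ has mean at most $k/\sqrt n$ and variance at most $k/n$. By Chebyshev's inequality, all $k$ such quantities are at most $k/\sqrt n+x$, except with probability $k^2/(nx^2)$.

Lemma 2.1 gives $\min_{j\in S}\|a_j\|\ge1-t/4$, except with probability exponentially small in $n$. Normalizing the columns does not change OLS, and it leaves all nonzero coefficients at least $(1+t/2)\epsilon$ in modulus. For $c$ small and $C$ large, the bounds above and Markov's inequality give the hypotheses of Proposition 1, with $t/2$ in place of $t$, with probability at least $1-\gamma$.

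A suitable $\tau$ exists because $\mathbb E\rho^2<\infty$. Under a $p$th moment, the von Bahr–Esseen inequality [23] gives $\mathbb E|\rho^2-k|^{p/2}\le2k\,\mathbb E|\xi^2-1|^{p/2}$. If $\tau^2\ge2k$, then $\rho^2-k\ge\rho^2/2$ on $\{\rho>\tau\}$. Therefore $\mathbb E[\rho^2\mathbf 1\{\rho>\tau\}]=O(k\tau^{2-p})$, which proves the last claim. ∎

Finally, neither the constant 2 nor the surplus iterations in Theorem 4.1 can be removed.

**Theorem 4.3.** *Let $\beta_j=1$ on $S$ and $\epsilon=0$, and let Assumption A hold.*

*(a) Let the false columns be independent $\mathcal N(0,I/n)$ vectors. Suppose $k\to\infty$, $m/k\to\infty$ and $n\sim ak\log(m/k)$ with $0<a<2$. Then there is $\alpha>0$ such that, with probability tending to one, OLS selects more than $\alpha k$ false columns.*

*(b) Let all entries of $\sqrt nH$ be independent copies of a symmetric, unit-variance $\xi$ with $\Pr\{|\xi|>z\}=(z_0/z)^p$ for $z\ge z_0$, where $2<p<4$. There is $c>0$ such that the following holds for each sufficiently large fixed $k$. If $n\to\infty$ and*
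$$n\le c\,k^{2/(p-2)}\frac{\log m}{\log k},$$
*then the first selection is false with probability tending to one.*

*Proof.* (a) Fix $\nu\in(1,2/a)$ and a set $T$ with $|T|\le k$. Condition on the columns in $S\cup T$, and put $r=P_T^\perp y$. Each other column independently satisfies $(a_j^\top r)^2\ge\nu\|a_j\|^2\|r\|^2/k$ with probability at least
$$\Pr\{\chi_{n-1}^2\le n\}\,\Pr\{\chi_1^2\ge\nu n/(k-\nu)\}=(m/k)^{-a\nu/2-o(1)}.$$
The probability that none does is at most $\exp(-k(m/k)^{1-a\nu/2-o(1)})$. This survives a union bound over the at most $(em/k)^k$ sets $T$. Also $\|y\|^2\le k+o_P(k)$ by Lemma 2.3(a). Hence, with probability tending to one,
$$\|r_i\|^2\le(1+o(1))\,k\,e^{-\nu i/k}$$
for all $i\le k$ reached by the algorithm.

Choose $x,\lambda\in(0,1)$ with $e^{-\nu x}<\lambda(1-x)$. For small enough $\alpha$, the union bound of Step 1 gives (5) with this $\lambda$ and $f=\lfloor\alpha k\rfloor$. If OLS made at most $f$ false selections, it would reach $i=\lfloor xk\rfloor$ with $\|r_i\|^2\ge\lambda(1-x)k$. This contradicts the preceding bound.

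(b) By the law of large numbers, every true score in the first step tends to 1.

Define $z$ by $k(z_0/z)^p=36/z^2$. Then $z^2$ is a constant multiple of $k^{2/(p-2)}$, and $z\ge\max(6,z_0)$ for large $k$. The entries of $Y=\sqrt n\,y$ are independent, and Lévy's inequality gives
$$\Pr\{|Y_l|>z\}\ge\tfrac12\Pr\Big\{\max_{j\le k}|\xi_j|>z\Big\}\ge9/z^2.$$
So with probability tending to one there are $L=\lceil8n/z^2\rceil$ rows with $|Y_l|>z$. Condition on $Y$ and fix such rows.

Consider a false column of $\sqrt nH$. With probability $(c'z^{-p})^L$, where $c'>0$ depends only on $p$, its entries on these rows have the signs of $Y$ and moduli in $[z,2z]$. Independently, with probability at least $1/4$, its remaining part has squared norm at most $2n$ and nonnegative inner product with $Y$. This follows from Markov's inequality and symmetry. When both events occur, its score is at least
$$\frac{Lz^2}{\sqrt{n(4Lz^2+2n)}}\ge\frac8{\sqrt{34}}>1.$$
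For small $c$, both occur with probability at least $m^{-1/2}/4$. With probability tending to one, some false column therefore beats all true columns. ∎

*Remark 2:* Part (a) includes the fully Gaussian matrix, so 2 cannot be lowered in (4) even in the setting of [1]. Part (b) shows that recovery in exactly $k$ iterations from $O(k\log m)$ measurements fails under finite variance alone. Applied with a tail index slightly above $p$, it also shows that the exponent $2/(p-2)$ in Theorem 4.2 cannot be lowered for $p<4$.

## 5. Conclusion

OLS followed by one deletion pass recovers a fixed support from $(2+o(1))k\log(m/k)$ noisy measurements in $k+o(k)$ iterations. It needs only two moments on the true columns, and the false columns need only be independent of them. The constant 2 is optimal, and surplus iterations are necessary in this generality.

The constant $C$ in Theorem 4.1 is not explicit. For exactly $k$ iterations, Theorem 4.2 extends the $O(k\log m)$ bound of [1] to all laws with four moments when $k=O(\log m)$. We do not know whether its $k^2$ term can be removed for larger $k$.
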